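# The Price of Heteroscedasticity in Multiple Change Point Detection for High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

How close together can the change points of a high-dimensional quantile regression be if all of them are to be found? Existing guarantees require every segment to be longer than the number $s$ of nonzero coefficients. We determine the minimal spacing when each change moves at most $k$ of the $p$ coefficients. For jumps of a fixed small size, it is $k\log p\cdot\exp\{\Theta(\log^{1/3}(s/k))\}$ with standard Gaussian covariates and heteroscedastic errors. It is $k\log p\cdot\exp\{\Theta(\log^{1/2}(s/k))\}$ when the covariate distribution may change as well. Both exponential factors are smaller than every power of $s/k$ and larger than every power of its logarithm. The upper bounds need no moments of the errors and localize each change at the oracle rate. The second spacing is attained in polynomial time, and a low-degree lower bound gives evidence that the first cannot be.

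**Keywords:** Covariate shift, Heteroscedasticity, Minimal spacing, Minimax lower bound

# 1 Introduction

A long data sequence is rarely homogeneous. Its regression coefficients may break, the spread of its errors may depend on the covariates and on time, and the covariates themselves may drift. Quantile regression (Koenker and Bassett, 1978) is a natural way to study breaks in this situation, because it leaves most of the error distribution unspecified. We ask how much harder the other two kinds of heterogeneity make it to find the breaks.

Fix $\eta\in(0,1)$. We observe independent pairs $(Y_t,X_t)$, with $X_t=(1,Z_t^\top)^\top\in\mathbb R^p$ and

$$Y_t=X_t^\top\beta_t+\epsilon_t,\qquad \mathbb P(\epsilon_t\le0\mid X_t)=\eta,\qquad t=1,\dots,n.\tag{1.1}$$

The change points $\tau_1<\dots<\tau_J$ are the times with $\beta_{\tau_j}\ne\beta_{\tau_j+1}$, and $\kappa_j=\|\beta_{\tau_j+1}-\beta_{\tau_j}\|$ is the Euclidean size of the $j$-th jump. Every segment has length at least $\Delta$. Each $\beta_t$ has at most $s$ nonzero entries and each jump has at most $k$. We write $M=s/k$.

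Lee et al. (2018) treated one change point in high-dimensional quantile regression. Wang, Liu, Zhang and Liu (2025) allowed a growing number, with heavy tails and heteroscedasticity. Their conditions require $\Delta\gg s^2\log^3p\log^2n$. For mean regression, methods that fit the segments separately require at least $\Delta\kappa_j^2\gtrsim s\log(pn)$ (Rinaldo et al., 2021; Xu et al., 2024).

For mean regression it is also known that $k$ can replace $s$. Gao and Wang (2022) showed this for $p<n$ and $\Delta\asymp n$. Cho, Kley and Li (2024) showed that $\Delta\kappa_j^2\gtrsim k\log(pn)$ suffices when $\|\beta_t\|$ is bounded and the covariance of $X_t$ is constant and well conditioned. Cho and Li (2025, 2026) developed this approach further for a single change. These methods rely on the linearity of the least squares score. The expected quantile score is nonlinear and involves the unknown conditional density.

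Our main result concerns the smallest spacing $\Delta_{\min}$ at which all jumps of a fixed small size can be found without false detections:

$$\log\frac{\Delta_{\min}}{k\log p}\asymp\begin{cases}(\log M)^{1/3},&\text{with standard Gaussian covariates},\\ (\log M)^{1/2},&\text{when the covariate distribution may vary}.\end{cases}\tag{1.2}$$

The contributions are as follows.

First, we give two multiscale procedures that attain (1.2). Segments may be far too short to identify their own coefficients, and $\|\beta_t\|$ may be arbitrarily large.

Second, we prove the matching lower bounds. Thus the spacing $k\log p$ of mean regression is unattainable in (1.1), even after multiplication by any power of $\log M$.

Third, we show that low-degree statistics need the exponent $1/2$ even with Gaussian covariates.

The exponents arise as follows. Let $R\approx\Delta/(k\log p)$. Many tiny changes can build an undetectable coefficient vector of squared length $1/R$. On a time scale $R$ times shorter, this vector can conceal a further one, and the two together can conceal a third. Under covariate shift each step multiplies the concealed squared length by a constant. About $\log R$ steps then conceal a jump of constant size, and there is room for them when $\log^2R\lesssim\log M$. With Gaussian covariates, extreme values of the covariates limit the factor to $1+O(1/\log R)$. Then $\log^2R$ steps are needed, and the condition becomes $\log^3R\lesssim\log M$.

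Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials after the references.

# 2 Methodology

We write $\|\cdot\|$ for the Euclidean norm and $\rho(x)=x(\eta-1\{x\le0\})$ for the check loss. For $w\in\mathbb R^p$, the first entry is the intercept and $\underline w\in\mathbb R^{p-1}$ is the vector of slopes. The constant $K$ is that of the assumptions in Section 3. Positive constants $c,C$ depend only on $K$ and may change between occurrences. The constants $C_1,C_2,C_3,C_\star$ are chosen sufficiently large, in this order, depending only on $K$. Put $r^2=k\log(pn)/\Delta$.

## 2.1 New Estimation and Algorithms

### 2.1.1 A Two-step Multiscale Estimator

Let $\gamma\in\{1/2,1/3\}$, let $\kappa\in(0,1]$ be the smallest jump of interest, and set

$$h=\lceil(\log_2M)^\gamma\rceil,\qquad R=2^h,\qquad L=\lfloor(\log_2M)/h\rfloor .$$

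Then $R^L\le M<R^{L+1}$. Let $m_0$ be the largest power of two with $m:=2(L+1)m_0\le\Delta/10$. Divide time into blocks $B_i=\{(i-1)m+1,\dots,im\}$, $i\le n/m$. For $0\le l\le L$, *fold $l$* consists of the times congruent to $2l$ modulo $2(L+1)$. Each block contains $m_0$ times of each fold, and the odd times belong to no fold.

A *window of level $l$* consists of $R^{L-l}$ consecutive blocks. Cover the blocks by consecutive windows of level $0$, moving the last one to the left if necessary. Split each window of level $l<L$ into $R$ children of level $l+1$.

**Step 1 (Estimate from coarse to fine).** For $l=0,\dots,L$ and each window $W$ of level $l$, compute a vector $b_W$ from a pilot $b$ and the fold-$l$ data in $W$, as specified below. The pilot is the parent's vector, or $0$ at level $0$. Level $L$ gives a vector $b_i$ for each block $B_i$. If a block is covered twice, use the first vector.

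**Step 2 (Detect and refine).** Flag $i$ if $3\le i\le n/m-2$ and $\|b_{i+1}-b_{i-1}\|>\kappa/2$. For each flagged $i$ such that $i-1$ and $i-2$ are not flagged, output a minimizer over $\tau\in B_{i-1}\cup B_i\cup B_{i+1}$ of

$$\sum_{t\le\tau}\rho(Y_t-X_t^\top b_{i-2})+\sum_{t>\tau}\rho(Y_t-X_t^\top b_{i+2}),\tag{2.1}$$

where $t$ runs over the odd times in these three blocks.

In what follows $W$ has $q$ blocks. A *path* $\theta=(\theta_t)$ is a sequence in $\mathbb R^p$ indexed by the $N=qm_0$ times of the current fold in $W$.

### 2.1.2 The Haar-Lasso Based Approach

Let $\lambda=C_1\sqrt{\log(pn)}$, and let $\ell$ be the least power of two that is at least $C_2k\log(pn)$. Split the $N$ times into consecutive cells of $\ell$ times. For a path that is constant on cells, let $\theta^\sharp$ be the array of coefficients of its $p$ coordinates in the orthonormal Haar basis of $\mathbb R^N$. Over such paths, compute

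$$\widehat\theta\in\arg\min_\theta\Big\{\sum_t\rho\big(Y_t-X_t^\top(b+\theta_t)\big)+\lambda\|\theta^\sharp\|_1\Big\},\qquad b_W=b+\frac1N\sum_t\widehat\theta_t.\tag{2.2}$$

**Algorithm 1.** Take $\gamma=1/2$. Run Step 1 with (2.2) at every level, and then run Step 2.

This algorithm solves at most $n$ linear programs of polynomial size. Each observation enters at most two of them.

### 2.1.3 The Tail-Sign Based Approach

The fit (2.2) can multiply the error of the pilot by a constant. To bring this factor close to one, we examine residual signs only at extreme covariate values.

Let $T=\sqrt h$ and $\pi_T=\mathbb P\{N(0,1)>T\}$. Let $\Theta(d,d')$ be the set of paths whose slopes are all supported on one set of at most $d$ coordinates, and whose successive differences have at most $d'$ nonzero entries in total. For a path $w$, let $\sigma_t\in\{-1,1\}$ be the sign of the intercept of $w_t$, with $\sigma_t=1$ at zero. Define

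$$S(\theta,w)=\frac1N\sum_t\sigma_t\,1\{\sigma_tZ_t^\top\underline w_t>T\|\underline w_t\|\}\,\big(1\{Y_t\le X_t^\top(b+\theta_t)\}-\eta\big).$$

Put $A_l=e^{C_3h}\,r\,(1+36K^4/h)^{l/2}$ and $d_0=2kRq$. At level $l$, find an integer $d\in[d_0,8^hd_0]$ and a path $\theta\in\Theta(d,kq)$ with

$$S(\theta,w)\le4K\pi_TA_l\quad\text{for all }w\in\Theta(2d,2kq).\tag{2.3}$$

Set $b_W=b+\theta_{t_1}$, where $t_1$ is the first time of the path. If no such pair exists, set $b_W=b$.

**Algorithm 2.** Take $\gamma=1/3$. Run Step 1 with (2.3) at levels $l<L$ and (2.2) at level $L$, and then run Step 2.

Solving (2.3) involves an exhaustive search.

# 3 Theoretical Properties

Let $K$ be a fixed constant, sufficiently large in terms of $\eta$.

**Assumption A.** For all $t$ and all unit vectors $u$, $\mathbb E(X_t^\top u)^2\ge1/K$ and $\mathbb E\exp\{(X_t^\top u)^2/K\}\le2$.

**Assumption A\*.** For all $t$, $Z_t\sim N(0,I_{p-1})$.

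**Assumption B.** Given $X_t$, the error $\epsilon_t$ has a density that is at most $K$ everywhere and at least $1/K$ on $[-1,1]$.

**Assumption C.** Each $\beta_t$ has at most $s$ nonzero entries. Each jump has at most $k$ nonzero entries and norm at most $K$. All segments have length at least $\Delta$.

Let $\mathcal P_{1/2}$ be the class of laws (1.1) satisfying A, B and C. Let $\mathcal P_{1/3}$ be the subclass satisfying A\*. Throughout, $2k\le s\le p$ and $n\ge M\Delta$, so the series has room for enough changes to renew the support. Our signal condition is

$$\Delta\ \ge\ \frac{\log(e/\kappa)}{\kappa^2}\;k\log(pn)\,\exp\{C_\star(\log M)^\gamma\}.\tag{3.1}$$

## 3.1 Results for the Two Algorithms

**Theorem 3.1.** (Varying covariates) Suppose Assumptions A, B and C hold, and (3.1) holds with $\gamma=1/2$. There is an event $\mathcal G$ of probability at least $1-(pn)^{-2}$ for which Algorithm 1 has the following properties.

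(1) On $\mathcal G$, every estimate is within $\Delta/3$ of a change point, and distinct estimates belong to distinct change points. Every $\tau_j$ with $\kappa_j\ge\kappa$ has an estimate $\widehat\tau_j$.

(2) For each such $j$ and all $x>0$, $\mathbb P(\mathcal G\cap\{\kappa_j^2|\widehat\tau_j-\tau_j|>x\})\le Ce^{-cx}$.

(3) On $\mathcal G$, $\|b_i-\beta_t\|\le\kappa/8$ whenever $t\in B_i$ and the coefficients are constant on $B_i$.

**Theorem 3.2.** (Gaussian covariates) Suppose Assumptions A\*, B and C hold, and (3.1) holds with $\gamma=1/3$. Then the conclusions of Theorem 3.1 hold for Algorithm 2.

If all jumps are at least $\kappa$, Result (1) gives the exact number of change points. Result (2) is the oracle rate $\kappa_j^{-2}$, and a union bound makes it simultaneous at the cost of a factor $\log(eJ)$. For fixed $k$ and $\kappa$, $p$ polynomial in $n$, and $s\le n^{0.99}$, the theorems allow $n^{1-o(1)}$ change points.

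## 3.2 Lower Bounds and the Minimal Spacing

**Theorem 3.3.** (Impossibility) There are absolute constants $\kappa_0,c_\star>0$ with the following property. Let $\gamma\in\{1/2,1/3\}$, $M\to\infty$, $k\le p^{1/4}$, and

$$\Delta\le k\log p\,\exp\{c_\star(\log M)^\gamma\}.\tag{3.2}$$

(1) There are a law $P_0\in\mathcal P_\gamma$ without change points and a mixture $P_1$ of laws in $\mathcal P_\gamma$ such that $\mathrm{TV}(P_0,P_1)\to0$. Every law in the mixture has a jump of size $\kappa_0$ at time $n-\Delta$, in the same single coordinate.

(2) If $k\ge2$, no estimator of $J$ is uniformly correct over $\mathcal P_\gamma$ with probability above $1/2+o(1)$, even when all jumps are known to be at least $\kappa_0$.

Let $\Delta_{\min}(\mathcal P_\gamma)$ be the least $\Delta$ for which some estimator achieves Result (1) of Theorem 3.1 with probability at least $2/3$ throughout $\mathcal P_\gamma$.

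**Corollary 3.4.** (Minimal spacing) Fix $\kappa\in(0,\kappa_0]$ and $\xi>0$. Suppose $M\to\infty$, $k\le p^{1/4}$, $\log n=O(\log p)$ and $s^{1+\xi}\log p\le n$. Then for both $\gamma=1/2$ and $\gamma=1/3$,

$$\Delta_{\min}(\mathcal P_\gamma)=k\log p\,\exp\{\Theta((\log M)^\gamma)\}.$$

Say that a statistic has *degree $d$* if it is a sum of square-integrable functions, each depending on at most $d$ observations.

**Theorem 3.5.** (Low-degree statistics) Suppose $M\to\infty$, $k\le p^{1/4}$, and (3.2) holds with $\gamma=1/2$. There are $P_0$ and $P_1$ with the change point structure of Theorem 3.3(1), built from laws in the Gaussian class $\mathcal P_{1/3}$, such that

$$|\mathbb E_{P_1}F-\mathbb E_{P_0}F|\le o(1)\sqrt{\mathrm{Var}_{P_0}F}$$

uniformly over statistics $F$ of degree at most $M^{1/25}$.

When $M$ is a power of $p$, a bound of this kind is customary evidence of computational hardness (Hopkins, 2018; Brennan et al., 2021). It suggests that no efficient method improves on the exponent of Algorithm 1 under A\*. It is not a proof for all polynomial-time algorithms.

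**Remark 3.6.** Under A\*, suppose instead that the errors are conditionally centered and sub-Gaussian, and that $\|\beta_t\|\le1$. Then $\mathbb EX_tY_t=\beta_t$, whatever the heteroscedasticity. By Bernstein's inequality, comparing block averages of $X_tY_t$ succeeds once $\Delta\ge Ck\log(pn)/\kappa^2$, as in Cho, Kley and Li (2024). For $\eta=1/2$, our hard laws also have $\|\beta_t\|\le1$ and sub-Gaussian errors, with smooth conditional densities. The exponent $1/3$ is therefore a cost of modelling a quantile. The hard laws for the exponent $1/2$ are jointly Gaussian when $\eta=1/2$, so that lower bound also applies to mean regression under covariate shift.

**Remark 3.7.** Several ingredients have precedents.

- Hiding one coefficient behind a sparse correlation is the device of Cai and Guo (2017) and Javanmard and Montanari (2018). Lemma B.1 is a version of it.
- Correcting a pilot by a sparse fit is standard in transfer learning (Li, Cai and Li, 2022).
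- Klopp and Pensky (2015) penalize basis expansions of time-varying coefficients.
- Step 2 follows the refitting of Lee et al. (2018) and Wang et al. (2025).
- The fit (2.3) combines ideas from regression depth (Rousseeuw and Hubert, 1999) and identification at infinity (Chamberlain, 1986).

The new elements are the compounding of concealment across time scales, its realization by heteroscedasticity alone, and the matching bounds on its growth per scale.

# 4 Summary

Heteroscedasticity and covariate shift raise the minimal spacing of sparse changes by factors whose logarithms have orders $\log^{1/3}(s/k)$ and $\log^{1/2}(s/k)$. We have not determined the constants in these exponents. Nor have we determined the exact factor when $\kappa$ decays polynomially. The upper bounds assume independent observations and bounded jumps, and the procedures are tuned with $s,k,\Delta,\kappa$ and $K$.

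# References

Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Conference on Learning Theory*.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics* **45**.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* **32**.

Cho, H., Kley, T. and Li, H. (2024). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. *arXiv:2402.06915*.

Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. *arXiv:2507.02552*.

Cho, H. and Li, H. (2026). Tail-robust change point detection and estimation in high-dimensional regression. *arXiv:2612.22385*.

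Gao, F. and Wang, T. (2022). Sparse change detection in high-dimensional linear regression. *arXiv:2208.06326*.

Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method*. Ph.D. thesis, Cornell University.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *The Annals of Statistics* **46**.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: Nonasymptotic minimax study. *The Annals of Statistics* **43**.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2018). Oracle estimation of a change point in high-dimensional quantile regression. *Journal of the American Statistical Association* **113**.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society: Series B* **84**.

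Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I* **316**.

Rinaldo, A., Wang, D., Wen, Q., Willett, R. and Yu, Y. (2021). Localizing changes in high-dimensional regression models. *Proceedings of Machine Learning Research* **130**.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *Journal of the American Statistical Association* **94**.

Wang, X., Liu, B., Zhang, X. and Liu, Y. (2025). Efficient multiple change point detection and localization for high-dimensional quantile regression with heteroscedasticity. *Journal of the American Statistical Association* **120**.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* **133**.

Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *The Annals of Statistics* **52**.

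# Supplementary Materials

## A Proofs of the Upper Bounds

### A.1 Preliminaries

We have $1\le h\le C(\log M)^\gamma$ and $\log_2q\le hL\le h^3\le4R$. Hence $m_0\ge\Delta/(CR)$. The function $x\log(e/x)$ increases on $(0,1]$. So for any prescribed $C'$, condition (3.1) with $C_\star$ large gives $r\le1$ and

$$e^{C'h}r^2\log(e/r^2)\le\kappa^2.\tag{A.1}$$

In particular, $m_0\ge R^2\ell$. Each block contains at most one change point.

Let $H(x)=\int_0^{|x|}\min(y,1)\,dy$. This function is convex and equals $x^2/2$ on $[-1,1]$. It satisfies $H(x+y)\le2H(x)+2H(y)$, and $xy\le H(x)+y^2/2$ for $|y|\le1$.

Let $F_t$ be the conditional distribution function of $\epsilon_t$, and put

$$\mathcal E_t(u)=\mathbb E\{\rho(\epsilon_t-X_t^\top u)-\rho(\epsilon_t)\}=\mathbb E\int_0^{X_t^\top u}\{F_t(x\mid X_t)-\eta\}\,dx .$$

By Assumption B, this is within a factor $K$ of $\mathbb EH(X_t^\top u)$. The ratio $H(ax)/H(x)$ lies between $|a|$ and $a^2$. Assumption A and the Paley–Zygmund inequality therefore give

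$$cH(\|u\|)\le\mathcal E_t(u)\le CH(\|u\|).\tag{A.2}$$

Call a pilot $b$ *$A$-good for $W$* if there are a vector $e$ with $\|e\|\le A$ and a set $U$ of at most $2kRq$ slope coordinates such that the slopes of $\beta_t-b-e$ are supported in $U$ for all $t\in W$. We may take the intercept of $e$ to be zero.

At level $0$ the pilot $0$ is $0$-good, because at most $s+kq\le2kRq$ coordinates are ever nonzero in $W$. A level-$l$ pilot depends only on earlier folds, so we treat it as fixed in the next two lemmas.

### A.2 One Haar-Lasso Fit

**Lemma A.1.** Let $\varepsilon^2=R^2r^2\log(e/r^2)$. Suppose $b$ is $A$-good for $W$ and $A^2+\varepsilon^2\le c$. Let $\bar\beta$ be the average of $\beta_t$ over the $N$ times used. With probability at least $1-(pn)^{-3}$, the fit (2.2) satisfies $\|b_W-\bar\beta\|^2\le C(A^2+\varepsilon^2)$.

*Proof.* **A sparse target.** Let $t^\circ$ be the first time in the cell of $t$. Put $\theta_t^*=\beta_{t^\circ}-b-e$ and $\delta_t=b+\theta^*_t-\beta_t$. Then $\delta_t=-e$ outside at most $q$ cells, and $\|\delta_t\|\le A+K$ on those cells. Hence

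$$\sum_tH(\|\delta_t\|)\le NA^2+Cq\ell.$$

Let $\mathcal S$ be the support of $\theta^{*\sharp}$. The constant Haar function is active in at most $3kRq$ coordinates. A Haar function on a dyadic interval $I$ is active only in coordinates that change within $I$. There are at most $k\max(1,|I|/m_0)$ of these, and at most $kq$ in total at each scale. Thus

$$|\mathcal S|\le kq\{7R+\log_2(m_0/\ell)\}.$$

Suppose the coefficients of a path $g$ lie in $[-1,1]$ and vanish off $\mathcal S$. Then $\sum_t\|g_t\|^2\le|\mathcal S|$. Summing over the intervals that contain $t$ also gives

$$\|g_t\|\le\sqrt{3kR/m_0}+(\log_2q)\sqrt{k/m_0}+3\sqrt{k/\ell}\le9\sqrt{k/\ell}.\tag{A.3}$$

**The empirical process.** Let $\mathbb G(v)$ be the centered difference between the total check losses at $\theta^*+v$ and at $\theta^*$. Fix $\varrho>0$ and $j=\lceil3\log(pn)\rceil$. The loss is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

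$$\Big\|\sup_{\|v^\sharp\|_1\le\varrho}|\mathbb G(v)|\Big\|_{L_j}\le4\varrho\,\Big\|\max_{i,\psi}\Big|\sum_t\zeta_tX_{ti}\psi(t)\Big|\Big\|_{L_j}\le C\varrho\,(pN)^{1/j}\sqrt j .$$

Here $\zeta_t$ are independent random signs and $\psi$ ranges over the Haar functions. The last step holds because each inner sum is sub-Gaussian with constant norm. By Markov's inequality, the supremum is at most $\lambda\varrho/4$ with probability at least $1-(pn)^{-3}$.

**The basic inequality.** We localize by convexity, as in Bühlmann and van de Geer (2011, Chapter 6). Let $v=\alpha(\widehat\theta-\theta^*)$, where $\alpha\in(0,1]$ is maximal subject to $\|v^\sharp\|_1\le\varrho$. The objective at $\theta^*+v$ is at most its value at $\theta^*$. By (A.2), for some $c'>0$,

$$c'\sum_tH(\|v_t\|)+\lambda\|v^\sharp\|_1\le C\sum_tH(\|\delta_t\|)+2\lambda\|v^\sharp_{\mathcal S}\|_1+\lambda\varrho/4 .$$

Write $\|v^\sharp_{\mathcal S}\|_1=\sum_tg_t^\top v_t$, where $g$ has coefficients $\mathrm{sign}(v^\sharp)$ on $\mathcal S$ and zero elsewhere. By (A.3), $4\lambda\|g_t\|\le c'$ when $C_2$ is large. Therefore

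$$2\lambda g_t^\top v_t\le\tfrac{c'}2H(\|v_t\|)+4\lambda^2\|g_t\|^2/c'.$$

Since $r^2\le\ell/m_0\le CRr^2$, we obtain

$$\tfrac{c'}2\sum_tH(\|v_t\|)+\lambda\|v^\sharp\|_1\le V+\lambda\varrho/4,\qquad V:=CN(A^2+\varepsilon^2).$$

Choose $\varrho=2V/\lambda$. Then $\|v^\sharp\|_1\le3\varrho/4$, which forces $\alpha=1$. Finally, $b_W-\bar\beta$ is the average of $\delta_t+v_t$. Jensen's inequality gives $H(\|b_W-\bar\beta\|)\le CV/N\le1/2$, and the claim follows. ∎

### A.3 One Tail-Sign Fit

**Lemma A.2.** Assume A\*. Let $l<L$, suppose $6K^2A_l<1$, and let $b$ be $A_l$-good for $W$. With probability at least $1-(pn)^{-3}$, (2.3) has a solution, and for every solution $b_W$ is $A_{l+1}$-good for all children of $W$.

*Proof.* Write $A=A_l$. For fixed paths, let $\bar S(\theta,w)=\mathbb ES(\theta,w)$.

**Uniform deviation.** Every path under consideration is a linear combination of at most $\bar d=8kR^4q$ of the $pN$ step paths, which equal a coordinate vector from some time on and zero before. Fix these step paths for both $\theta$ and $w$.

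Each summand of $S$ is determined by the signs of four quantities: the intercept of $w_t$, $Z_t^\top\underline w_t$, $(Z_t^\top\underline w_t)^2-T^2\|\underline w_t\|^2$, and the residual. These are polynomials of degree at most two in at most $2\bar d$ variables. Any $4N$ such polynomials have at most $(CN)^{2\bar d}$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

Counting the choices of step paths, the vector of summands takes at most $(CpN^2)^{2\bar d}$ values on any data set. The summands lie in $[-1,1]$. Symmetrization, the maximal inequality for finite classes, and the bounded differences inequality give, with probability at least $1-(pn)^{-3}$,

$$\sup|S-\bar S|\le C\sqrt{\bar d\log(pn)/N}\le CR^3r\le\pi_TA.\tag{A.4}$$

The last step uses $\pi_T\ge e^{-2h}$ and the choice of $C_3$.

**Existence.** Order the entries of $e$ by decreasing absolute value, and put $d_i=8^id_0$. For some $i\in\{0,\dots,h-1\}$, the entries with ranks in $(d_i,d_{i+1}]$ have squared norm at most $A^2/h$. Obtain $e'$ from $e$ by setting its $d_i$ largest entries to zero. Any $4d_i$ entries of $e'$ then have norm at most $A/T$.

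Take $d=2d_i$ and $\theta_t=\beta_t-b-e'$, so that $\theta\in\Theta(d,kq)$. Let $w\in\Theta(2d,2kq)$. A summand with $\underline w_t=0$ vanishes. Otherwise put $\omega=\sigma_t\underline w_t/\|\underline w_t\|$. The mean of the summand is at most

$$K\,\mathbb E\big[|Z_t^\top\underline e'|\,;\,Z_t^\top\omega>T\big]\le K\pi_T\big(2T|\omega^\top\underline e'|+A\big)\le3K\pi_TA .$$

Here we split $\underline e'$ along $\omega$ and its orthogonal complement, and used $\mathbb E(Z_t^\top\omega\mid Z_t^\top\omega>T)\le2T$. Together with (A.4), this proves (2.3).

**Accuracy.** Let $(d,\theta)$ be any solution, and put $u_t=b+\theta_t-\beta_t$. Let $U'$ be the union of $U$ and the slope support of $\theta$. Let $w_t$ be the restriction of $u_t$ to the intercept and $U'$. Then $w\in\Theta(2d,2kq)$, and $u_t-w_t=-e''$, where $e''$ is the restriction of $e$ to the complement of $U'$.

We claim that $\|\underline w_t\|\le6K^2A/T$ for some $t$. We may assume that every $\underline w_t$ is nonzero. The event $\sigma_tZ_t^\top\underline w_t>T\|\underline w_t\|$ has probability $\pi_T$ and is independent of $X_t^\top e''$. On this event $\sigma_tX_t^\top w_t\ge T\|\underline w_t\|$, so Assumption B gives

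$$\sigma_t\{F_t(X_t^\top u_t\mid X_t)-\eta\}\ge K^{-1}\min(1,T\|\underline w_t\|)-K|X_t^\top e''|.$$

By (2.3) and (A.4),

$$5K\pi_TA\ \ge\ \bar S(\theta,w)\ \ge\ \frac{\pi_T}N\sum_t\big\{K^{-1}\min(1,T\|\underline w_t\|)-KA\big\}.$$

Since $6K^2A<1$, the claim follows. For that $t$, the supports of $w_t$ and $e''$ are disjoint, so

$$\|\underline u_t\|^2\le A^2(1+36K^4/h)=A_{l+1}^2.$$

For every $t'\in W$,

$$\beta_{t'}-b_W=-u_t+(\beta_{t'}-\beta_t)+(\theta_t-\theta_{t_1}).$$

The last two terms are supported on one set of at most $2kq=2kR(q/R)$ coordinates. Hence $b_W$ is $A_{l+1}$-good for each child. ∎

### A.4 Proof of Theorems 3.1 and 3.2

Let $c_0\in(0,1/8]$ be a small constant, fixed below. There are at most $n$ windows. Conditioning on earlier folds and applying the lemmas level by level gives an event $\mathcal G$ of probability at least $1-(pn)^{-2}$. It depends only on the even times.

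**Estimation by Algorithm 1.** The vectors $\beta_t-\bar\beta$, $t\in W$, are supported on the at most $kq$ coordinates that change in $W$. So $b_W$ is $\|b_W-\bar\beta\|$-good for each child. We iterate Lemma A.1 and use $L\le h$. All squared errors are at most $(2C)^{L+1}\varepsilon^2\le e^{C'h}r^2\log(e/r^2)$.

**Estimation by Algorithm 2.** Here $L\le h^2$, so $A_L\le e^{(C_3+18K^4)h}r$. By Lemma A.2 the pilots at level $L$ are $A_L$-good. One application of Lemma A.1 gives a bound of the same form.

In both cases (A.1) verifies the smallness conditions of the lemmas. It also makes the error at most $c_0\kappa$ on every block with constant coefficients. This proves (3).

**Detection.** If $B_{i-1}\cup B_i\cup B_{i+1}$ contains no change point, then $i$ is not flagged. If $B_i$ contains a change point with jump at least $\kappa$, then $i$ is flagged. Flags near the same change point differ by at most $2$, and flags near different ones differ by at least $8$. Since $3m<\Delta/3$, (1) follows.

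**Localization.** Condition on the even times and on $\mathcal G$. Let $\kappa_j\ge\kappa$, and let $i$ be the retained flag. The vectors $b_{i-2}$ and $b_{i+2}$ are within $c_0\kappa_j$ of $\beta_{\tau_j}$ and $\beta_{\tau_j+1}$, respectively. For the odd $t>\tau_j$ in (2.1), put

$$D_t=\rho(Y_t-X_t^\top b_{i-2})-\rho(Y_t-X_t^\top b_{i+2}).$$

By (A.2) and $\kappa_j\le K$, we have $\mathbb ED_t\ge c\kappa_j^2$ if $c_0$ is small. Also $|D_t|\le|X_t^\top(b_{i+2}-b_{i-2})|$, so $D_t$ has sub-Gaussian norm at most $C\kappa_j$. Thus $\mathbb Ee^{-c'D_t}\le e^{-c''\kappa_j^2}$ for suitable $c',c''>0$.

If $\widehat\tau_j-\tau_j>y$, then an initial sum of at least $y/2-1$ of the $D_t$ is nonpositive. By the maximal inequality for nonnegative supermartingales, this has probability at most $\exp\{-c''\kappa_j^2(y/2-1)\}$. The other side is symmetric, and (2) follows. ∎

## B Proofs of the Lower Bounds

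Constants in this section are absolute. We first take $\eta=1/2$. Let $\varphi$ be the standard normal density.

Each of the next two lemmas defines a law for one observation with slopes $A(u+v)$, where $0<A\le1/4$, $\|u\|=1$ and $u\perp v$. The reference law has $Z\sim N(0,I)$, independent of a symmetric $Y$. Let $\Lambda$ be the likelihood ratio to the reference law. Let $\Lambda'$ correspond to a second pair $(u',v')$ with $\|v'\|=\|v\|$ and $\{u,u'\}\perp\{v,v'\}$. We bound

$$\alpha=|\mathbb E_0\Lambda\Lambda'-1|,$$

where $\mathbb E_0$ is expectation under the reference law.

### B.1 Concealment by Covariate Shift

**Lemma B.1.** Let $\|v\|\le1/2$. Take $Z\sim N(0,I-uv^\top-vu^\top)$ and $Y=AZ^\top(u+v)+\epsilon$, with independent $\epsilon\sim N(0,1-A^2+A^2\|v\|^2)$. With reference $Y\sim N(0,1)$, we have $\alpha\le2(A^2+\|v\|^2)|u^\top u'|$.

*Proof.* The covariance of $(Z,Y)$ is $I+E$, where

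$$E=\bar u\omega^\top+\omega\bar u^\top,\qquad\bar u=(u,0),\qquad\omega=(-v,\,A-A\|v\|^2).$$

Its operator norm is $\|\omega\|$, and $\|\omega\|^2\le A^2+\|v\|^2<1/2$. Gaussian integration gives $\mathbb E_0\Lambda\Lambda'=\det(I-EE')^{-1/2}$. By orthogonality, this equals $\{1-(u^\top u')(\omega^\top\omega')\}^{-1}$. ∎

### B.2 Concealment by Heteroscedasticity

**Lemma B.2.** There is $w_0\in(0,1/2]$ such that the following holds for $0<\nu:=\|v\|\le w_0/2$. There is a law with $Z\sim N(0,I)$ and conditional median $AZ^\top(u+v)$, and a reference law depending only on $(A,\nu)$, such that both satisfy Assumption B and

$$\alpha\le C|u^\top u'|+C(v^\top v')^2\exp\{-w_0^2/(8\nu^2)\}.$$

There is also such a law with conditional median $Aw_0+AZ^\top u$, for which $\alpha\le C|u^\top u'|$.

*Proof.* Put $z=Z^\top u$ and $w=Z^\top v$, which are independent.

**A visible shift.** If $|w|>w_0$, set $\tilde w=w$. Otherwise set $\tilde w=-\mathrm{sign}(w)V$ with probability $\pi$, and $\tilde w=0$ with probability $1-\pi$. Here $V$ is independent, with density proportional to $xe^{-x^2/(2\nu^2)}$ on $(w_0,\infty)$, and

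$$\pi=\frac{\mathbb E[w;w>w_0]}{\mathbb E[w;0<w\le w_0]}=\frac1{e^{w_0^2/(2\nu^2)}-1}\le\frac16 .$$

For $|x|>w_0$, the two contributions to $\mathbb E[w;\tilde w\in dx]$ cancel by the choice of $\pi$ and $V$. With symmetry at $\tilde w=0$, this gives $\mathbb E(w\mid\tilde w)=0$. The variable $V^2-w_0^2$ is exponential with mean $2\nu^2$. Therefore

$$\mathbb EV\le2w_0,\qquad\mathbb Ee^{\tilde w^2/8}\le C,\qquad\mathbb P(\tilde w\ne0)\le\min\{1/2,\ Ce^{-w_0^2/(2\nu^2)}\}.\tag{B.1}$$

**The error law.** Let $G$ be the distribution function of $N(0,1-A^2)$, and put

$$G_w(x)=\mathbb E\{G(x+Aw-A\tilde w)\mid w\}.$$

Fix a bounded odd function $\omega$ supported on $[-1,1]$ with $\mathbb Ez\omega(z)=1$. Let

$$\chi(y)=\mathbb Ee^{-(y-Az)^2}=(1+2A^2)^{-1/2}e^{-y^2/(1+2A^2)}.$$

Set $Y=A(z+w)+\epsilon$, where $\epsilon$ has conditional distribution function

$$F(x\mid z,w)=G_w(x)-\frac{G_w(0)-1/2}{A}\,\Psi(x,z),\qquad\Psi(x,z)=Ae^{-x^2}+x\,\omega(z)\chi(x+Az).$$

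Then $F(0\mid z,w)=1/2$, and $\Psi(x,z)\to0$ as $|x|\to\infty$. For $|w|>w_0$ we have $F=G$. For $|w|\le w_0$,

$$|G_w(0)-1/2|\le Aw_0,\qquad|\partial_x\Psi|\le Ce^{-3x^2/4},\qquad G_w'(x)\ge\tfrac56G'(x+Aw)\ge ce^{-3x^2/4}.$$

Fix $w_0$ so small that $\frac12G_w'\le\partial_xF\le\frac32G_w'$. Then $F$ is a distribution function and Assumption B holds.

**Averaging over $z$.** For every $y$,

$$\mathbb E_z\Psi(y-Az,z)=A\chi(y)+\chi(y)\,\mathbb E\{(y-Az)\omega(z)\}=0 .$$

So the density of $Y$ given $w$ is $\bar f(y\mid w)=\mathbb E\{\varphi(y-A\tilde w)\mid w\}$. As reference density, take $f_0(y)=\mathbb E\varphi(y-A\tilde w)$. It is symmetric and lies between $\varphi/2$ and $1$.

Write $\Lambda=1+\psi(Y,w)+\phi(Y,z,w)$, with $\psi=\bar f/f_0-1$. Then $\mathbb E_z\phi=0$ and $\mathbb E_w\psi=0$. Also $\mathbb E_w(w\psi)=0$, because $\mathbb E(w\mid\tilde w)=0$.

**Second moments.** We have $\int G'(y-\mu)^2/\varphi(y)\,dy\le Ce^{\mu^2}$. Jensen's inequality and (B.1) give

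$$\mathbb E_0\phi^2\le\mathbb E_0\Lambda^2\le C\,\mathbb Ee^{(z+\tilde w)^2/16}\le C.$$

By Jensen's inequality, the Cauchy–Schwarz inequality and (B.1),

$$\mathbb E_0\psi^2\le2\,\mathbb E\int\frac{\{\varphi(y-A\tilde w)-\varphi(y)\}^2}{\varphi(y)}\,dy=2\,\mathbb E(e^{A^2\tilde w^2}-1)\le Ce^{-w_0^2/(4\nu^2)}\le C\nu^4e^{-w_0^2/(8\nu^2)}.$$

Under the reference law, $Y$, $(z,z')$ and $(w,w')$ are independent. Hence $\mathbb E_0\Lambda\Lambda'-1=\mathbb E_0\phi\phi'+\mathbb E_0\psi\psi'$. The Hermite expansion of $\phi$ in $z$ starts at degree one, and that of $\psi$ in $w/\nu$ starts at degree two. Therefore

$$|\mathbb E_0\phi\phi'|\le|u^\top u'|\,\mathbb E_0\phi^2,\qquad|\mathbb E_0\psi\psi'|\le(v^\top v'/\nu^2)^2\,\mathbb E_0\psi^2 ,$$

which proves the bound. For the last assertion, use the same $F$ with $w\equiv w_0$ and $\tilde w\equiv0$. Then $f_0=\varphi$ and $\psi=0$. ∎

### B.3 The Multiscale Construction

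In this subsection $R$, $L$ and $A_i$ are defined afresh. Put $\kappa_0=w_0/4$ and

$$M_0=\min(s,p^{1/3})/k\ge M^{1/12},\qquad D=\lfloor M_0^{1/2}\rfloor,\qquad R=\lceil\exp\{2c_\star(\log M)^\gamma\}\rceil .$$

We use three versions of the construction.

| Purpose | $\gamma$ | Lemma | $\bar\nu^2$ | $\vartheta$ |
|---|---|---|---|---|
| Theorem 3.3 | $1/2$ | B.1 | $w_0^2/4$ | $0$ |
| Theorem 3.3 | $1/3$ | B.2 | $w_0^2/(8\log R)$ | $1/R$ |
| Theorem 3.5 | $1/2$ | B.2 | $w_0^2/4$ | $1$ |

In each version, $\|v\|\le\bar\nu$ implies

$$\alpha\le C|u^\top u'|+C\vartheta\,(v^\top v')^2.\tag{B.2}$$

Let $L$ be the least integer with $(1+\bar\nu^2)^L\ge R$. Then $L\log R\le C(\log R)^{1/\gamma}$. For small $c_\star$ and large $M$, this gives $R^L\le M_0^{1/2}/4$, and in particular $D\ge R$. For $0\le i\le L$, set

$$s_i=kDR^{L-i},\qquad A_i=\tfrac14(1+\bar\nu^2)^{(i-L)/2}.$$

Then $A_0^2\le1/R$, $A_L=1/4$, and $\bar s:=\sum_is_i\le\min(s,p^{1/3})/2$.

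**The prior.** Reserve two slope coordinates. From the others, form $\bar s$ disjoint groups of equal size, at least $p^{2/3}$. Assign $s_i$ groups to stage $i$. Choose one coordinate uniformly and independently from each group.

Let $\xi_i$ be the unit vector with entries $s_i^{-1/2}$ at the coordinates chosen for stage $i$. Let $\xi_{i,j}$ keep only the entries from its first $jk$ groups. Define

$$\mu_0=A_0\xi_0,\qquad\mu_i=\mu_{i-1}+\bar\nu A_{i-1}\xi_i,$$

so that $\|\mu_i\|=A_i$.

**The series.** It consists of the following parts, in order.

- An initial segment has $\beta_t=0$ and $(Z_t,Y_t)$ standard Gaussian.
- Stage $0$ has $s_0/k$ segments of length $\Delta$. The $j$-th has slopes $A_0\xi_{0,j}$ and the law of Lemma B.1 with $v=0$.
- Stage $i=1,\dots,L$ has $s_i/k$ segments of length $\Delta$. The $j$-th has the law of the lemma in the table, with $A=A_{i-1}$, $u=\mu_{i-1}/A_{i-1}$ and $v=\bar\nu\xi_{i,j}$.
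- A final segment of length $\Delta$ has $A=1/4$ and $u=4\mu_L$. With Lemma B.1, take $v$ to be $w_0$ times the first reserved coordinate vector. With Lemma B.2, use its last assertion.

The parts after the first occupy at most $(M/2+1)\Delta$ times, so the initial segment has length at least $\Delta$. Stage $i$ ends with slopes $\mu_i$. Hence every jump has at most $k$ nonzero entries, and the last one has size $\kappa_0$ in a fixed coordinate. Also $\|\beta_t\|\le1$. Assumptions A, B and C hold, and A\* holds in the versions that use Lemma B.2.

Let $P_1$ be the resulting mixture, and let $P_0$ be the product of the reference laws. These laws do not depend on the random choices. Under $P_0$ the conditional median is always zero.

**Overlaps.** Take two independent draws from the prior, and let $O$ be the number of groups in which they agree. This variable is binomial with $\mathbb EO\le p^{-1/3}$. Hence

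$$\mathbb Ep^{O/4}\le\exp(p^{-1/12}),\qquad\mathbb P(O>x)\le p^{-x/3}\quad(x>0).\tag{B.3}$$

Let $\alpha_t$ be the value of $\alpha$ at time $t$.

- In the initial segment, $\alpha_t=0$.
- In stage $0$, $\alpha_t\le2A_0^2O/s_0\le2O/(Rs_0)$.
- In stage $i\ge1$, (B.2) applies with $0\le u^\top u'\le O/s_{i-1}=O/(Rs_i)$ and $0\le v^\top v'\le\min(O/s_i,1)$.
- In the final segment, $\alpha_t\le CO/s_L\le CO/(kR)$.

Stage $i$ contains $\Delta s_i/k$ observations, and $s_i\ge D$. By (3.2), $\Delta\le kR^{1/2}\log p$, while $L\le C\log^2R$. For large $M$ we obtain

$$\sum_t\alpha_t\le\frac{C(L+2)\Delta}{kR}\,O\,\{1+R\vartheta\min(O/D,1)\}\le\frac{O\log p}8\{1+R\vartheta\min(O/D,1)\}.\tag{B.4}$$

### B.4 Proof of Theorem 3.3

In the first two versions, $R\vartheta\le1$. By (B.3) and (B.4),

$$1+\chi^2(P_1\,\|\,P_0)=\mathbb E\prod_t\mathbb E_0\Lambda_t\Lambda_t'\le\mathbb Ep^{O/4}\to1 .$$

This proves (1) for $\eta=1/2$.

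For general $\eta$, transform each observation independently. With probability $|1-2\eta|$, replace $Y_t$ by $\mathrm{sign}(1/2-\eta)(\|X_t\|+E_t)$, where $E_t$ is standard exponential. Since $\|\beta_t\|\le1$, the conditional $\eta$-quantile of the new response is $X_t^\top\beta_t$. Assumption B holds for $K$ large in terms of $\eta$. The transformation does not involve the parameters, so it does not increase total variation.

For (2), repeat the construction with $k-1$ in place of $k$, keeping $D$, $R$ and $L$. This changes only the constant $C$ in (B.4). After the transformation above, add to $Y_t$ a known multiple of the second reserved covariate. Let the multiple switch between $0$ and $\kappa_0$ at every segment boundary except the last.

All jumps are now at least $\kappa_0$. Each law in the mixture has exactly one more change point than the transformed $P_0$, and the total variation still tends to zero. ∎

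### B.5 Proof of Corollary 3.4

The condition $s^{1+\xi}\log p\le n$ ensures that $n\ge M\Delta$ at both thresholds for large $M$. Theorems 3.1 and 3.2 give the upper bound.

Under (3.2), an estimator of the required kind would return the empty set with probability at least $2/3$ under $P_0$. It would return a nonempty set with probability at least $2/3$ under $P_1$. This contradicts Theorem 3.3. ∎

### B.6 Proof of Theorem 3.5

Use the third version, first with $\eta=1/2$. Since $P_0$ is a product law, the Hoeffding decomposition applies. The projection of $dP_1/dP_0$ onto statistics of degree $d$ has squared norm

$$Q=\mathbb E\sum_{|I|\le d}\ \prod_{t\in I}(\mathbb E_0\Lambda_t\Lambda_t'-1),$$

where $I$ ranges over sets of times.

If $O\le D/R$, then (B.4) bounds the sum by $\exp(\sum_t\alpha_t)\le p^{O/4}$. In all cases (B.4) gives $1+\sum_t\alpha_t\le p$, so the sum is at most $p^d$. For large $M$, $d\le M^{1/25}\le D/(6R)$. By (B.3),

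$$Q\le\exp(p^{-1/12})+p^{\,d-D/(3R)}\to1 .$$

The Cauchy–Schwarz inequality now gives $|\mathbb E_{P_1}F-\mathbb E_{P_0}F|\le\sqrt{Q-1}\,\sqrt{\mathrm{Var}_{P_0}F}$.

For general $\eta$, apply the transformation of Section B.4. Given a statistic of the transformed data, take its conditional expectation given the original data. This preserves both means and increases neither the degree nor the variance. ∎
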